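# Is Pointwise Robust Optimization Nonsmooth? Curvature and Gradient Error of Entropic Smoothing after Averaging over the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piat, Fadili, Jurie and Da Veiga minimize a pointwise robust risk by replacing its inner maximum with a soft maximum, at temperature $\tau$, over $N$ uniform perturbations. At one data point this surrogate can have curvature of order $1/\tau$, and its gradient need not converge uniformly. We ask whether these defects survive the average over the data. For data with a bounded density in $\mathbb R^m$, we show that they do not, under a nondegeneracy condition that requires neither concavity nor uniqueness of the inner maximizer. The robust risk then has a Lipschitz gradient, and the curvature of its entropic smoothing is bounded independently of $\tau$. With slightly more regularity, the mean gradient converges as fast as the values, at rate $\tau+N^{-2/(m+1)}$ for Euclidean perturbations and $\tau+N^{-1/m}$ for $\ell_\infty$ perturbations. These rates hold, and are optimal, up to logarithms. With $M$ data points and $p$ parameters, the remaining kinks have size $O(p\log M/M)$.

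**Keywords** Robust optimization, Adversarial training, Entropic smoothing, Monte Carlo, Bounded variation, SGD.

## 1 Introduction

Robust training evaluates a model at the worst perturbation of each data point [2]. When the loss is not concave in the data, this perturbation can jump as the model changes, and each jump produces a kink. Robust training is therefore usually analyzed as a nonsmooth problem. However, different data points have their kinks at different parameters, and what is minimized is their average.

### 1.1 Problem statement

Let $\mathcal L:\mathbb R^p\times\mathbb R^m\to\mathbb R$ be a loss, $\rho_0$ a data distribution and $\mathcal C_\varepsilon$ a ball of perturbations. The pointwise robust optimization (PRO) objective of [1] is
$$G(\theta)=\mathbb E_{z\sim\rho_0}\,g(\theta,z),\qquad g(\theta,z)=\max_{u\in\mathcal C_\varepsilon}\mathcal L(\theta,z+u).$$
The authors of [1] draw $u_1,\dots,u_N$ independently from the uniform measure $\nu$ on $\mathcal C_\varepsilon$ and replace $g$ by
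$$g_{\tau,N}(\theta,z)=\tau\log\Big(\frac1N\sum_{j=1}^Ne^{\mathcal L(\theta,z+u_j)/\tau}\Big).$$
Let $\bar g$ be the expectation of $g_{\tau,N}$ over the $u_j$, and let $\bar G_{\tau,N}=\mathbb E_{z\sim\rho_0}\bar g$. Then $\nabla\bar G_{\tau,N}$ is the mean direction of SGD with fresh data and perturbations. As $N\to\infty$, $\bar G_{\tau,N}$ tends to the entropic objective
$$G_\tau(\theta)=\mathbb E_{z\sim\rho_0}\,\tau\log\int e^{\mathcal L(\theta,z+u)/\tau}\,\mathrm d\nu(u).$$

The analysis in [1] treats one data point at a time. At that level the kinks cannot be avoided. For $\mathcal L=\theta z$ on $\mathbb R\times\mathbb R$ and $z=0$, we have $g=\varepsilon|\theta|$, whose derivative is not a uniform limit of continuous functions. Our question is the following.

*Is $G$ itself nonsmooth? After averaging over the data, how large are the curvature of $\bar G_{\tau,N}$ and the error of its gradient?*

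### 1.2 Contributions

We assume that the data have a bounded density, and work on a compact convex set of *regular* parameters (Definition 2.1). For a Euclidean ball, a parameter is regular as soon as no worst-case point is a critical point of the loss. The inner problem may have any number of local or global maxima.

1. The gradients of $G$ and $G_\tau$ are Lipschitz, uniformly in $\tau$. The same holds for $\bar G_{\tau,N}$ once $N\ge C\log(1/\tau)$ (Theorem 3.2).
2. For a $\mathscr C^3$ loss and a density of bounded variation, we determine the worst-case order of $\|\nabla\bar G_{\tau,N}-\nabla G\|$ up to logarithms. It is the order of the error on the values, rather than its square root (Theorem 4.1).
3. The subdifferential of the empirical objective is Lipschitz up to an additive $O(p\log M/M)$ (Theorem 5.1). We deduce quantitative guarantees for fixed perturbations and for SGD with fresh ones (Theorem 5.2, Corollary 5.3).

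### 1.3 Relation to prior work

Smoothness of robust objectives is known when the inner problem is strongly concave [3], and for affine decision rules at small Wasserstein radius [4]. For general smooth losses, the subgradients of $g(\cdot,z)$ are Lipschitz up to an additive term of order $\varepsilon$ [5, 6]. Theorem 5.1 replaces that term, for the empirical average, by one that vanishes with $M$.

In [1], the gradient error due to smoothing has no rate in general, and a rate $\tau^{1/2}$ is indicated under extra assumptions on the maximizers. The sampling bound there contains a factor exponential in $1/\tau$. Le [7] points out that uniform gradient bounds fail when the limit is nonsmooth. For the penalized Wasserstein dual, [7] proves convergence of the graphs of the gradients at rate $\sqrt{\tau\log(1/\tau)}$. That argument uses weak convexity [8], needs no density, and takes the square root of the error on the values. Under our assumptions, Theorem 4.1 removes the square root for PRO, holds in the uniform norm, and includes the sampling error.

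The idea that randomness removes kinks is classical. It appears for random-field models [9], semi-discrete transport [10] and perturbed optimizers [11]. There the randomness tilts the inner objective, whereas in PRO it only translates the constraint set, and some kinks do survive (Section 6). Our proofs use Stein-type integration by parts, the Frank–Wolfe direction, and an $L^2$ gradient estimate for differences of convex functions of the kind found in [12, 13].

### 1.4 Organization of the paper

Section 2 states the assumptions. Sections 3 and 4 treat curvature and gradient error. Section 5 turns to finite datasets and SGD, and Section 6 gives examples. All proofs are in Appendix A.

## 2 Preliminaries and assumptions

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $S_r$ for the open $r$-neighborhood of a set $S$, and $\partial^C$ for the Clarke subdifferential. For fixed $(\theta,z)$, set
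$$\ell=\mathcal L(\theta,\cdot),\qquad b(u)=\nabla\ell(z+u),\qquad f(u)=g(\theta,z)-\ell(z+u)\ge0 .$$
A *maximizer* is a point $u\in\mathcal C_\varepsilon$ with $f(u)=0$. Define
$$w_j=\frac{e^{\ell(z+u_j)/\tau}}{\sum_ie^{\ell(z+u_i)/\tau}},\qquad \pi_{ij}=\frac{w_iw_j}{\tau}\quad(i\ne j).$$
Given the samples, the *sampled attack* $U$ equals $u_j$ with probability $w_j$. Thus $\nabla_\theta\bar g=\mathbb E\,\nabla_\theta\mathcal L(\theta,z+U)$. Unless indicated otherwise, $\mathbb E$ and $\mathbb P$ refer to the samples and to $U$.

We use three standard facts about the total variation $\mathrm{TV}$ [14]. It is lower semicontinuous under $L^1$ convergence. Composition with a Lipschitz map multiplies it by at most the Lipschitz constant. Finally, $\mathrm{TV}(\varphi\psi)\le\|\varphi\|_\infty\mathrm{TV}(\psi)+\|\psi\|_\infty\mathrm{TV}(\varphi)$.

### 2.2 Main assumptions

**(H.1)** For a partition $\mathcal B$ of the coordinates into blocks, $\mathcal C_\varepsilon=\{u:\|u_B\|\le\varepsilon\text{ for all }B\in\mathcal B\}$.

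One block gives the Euclidean ball, and $m$ blocks give the $\ell_\infty$ ball. We set $\kappa=(m+|\mathcal B|)/2$, which equals $(m+1)/2$ and $m$ in these two cases.

**(H.2)** $\mathcal L$ is $\mathscr C^2$. The measure $\rho_0$ has compact support $\mathcal Z$ and a bounded density, also denoted $\rho_0$.

**Definition 2.1.** A parameter $\theta$ is *regular* if, for every $z\in\mathcal Z$:

(a) distinct maximizers $u\neq u'$ have distinct gradients $b(u)\ne b(u')$;

(b) at every maximizer $u$, the following matrix is invertible:
$$P=\big(\nabla^2\ell(z+u)\big)^2+\operatorname{diag}_{B\in\mathcal B}\big(\|b_B(u)\|^2I_B\big).$$

**(H.3)** $\Xi$ is a nonempty compact convex set of regular parameters.

**(H.4)** $\mathcal L$ is $\mathscr C^3$ and $\mathrm{TV}(\rho_0)<\infty$.

The constants $C,c>0$ may depend on $\mathcal L,\rho_0,\mathcal C_\varepsilon,\Xi$, and may change from line to line. They never depend on $\tau,N,M,\theta$ or $z$.

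**Proposition 2.2.** *Assume (H.1)–(H.2). The regular parameters form an open set. Moreover:*

*(i) $\theta$ is regular if no block of $b(u)$ vanishes at any maximizer, for any $z\in\mathcal Z$.*

*(ii) If $\ell$ is $\mathscr C^\infty$, then $\ell+\langle q,\cdot\rangle$ satisfies (a) and (b) at every $z$, for almost every $q\in\mathbb R^m$.*

Appendix A.2 contains the proof.

**Remark 2.3** (On the assumptions).

- For the Euclidean ball, a maximizer with $b\neq0$ equals $\varepsilon b/\|b\|$. Regularity then says that, for each $z$, at most one worst-case point is a critical point of $\ell$, and that this point is nondegenerate. The other maximizers are unrestricted.
- Consider a network with nonincreasing widths, weight matrices of full row rank, and a smooth activation with positive derivative. Its input-to-logit map is a submersion, so its cross-entropy has no critical point in the input. All such parameters are regular for the Euclidean ball.
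- Unperturbed class labels are handled by applying the results to each class.
- (H.2) is stronger than what [1] assumes. It covers softplus and tanh networks, but not ELU or ReLU.

## 3 From kinks to bounded curvature

The weights $\pi_{ij}$ carry the factor $1/\tau$ in the Hessian of $g_{\tau,N}$. Our basic estimate controls them by a Laplacian in the data variable, which integration over the data makes harmless. It does not need regularity. Put
$$W(u,u')=\sum_{B\in\mathcal B}\|b_B(u)\|^2\,\|u_B-u'_B\|^2 .$$

**Proposition 3.1.** *Assume (H.1)–(H.2). Let $L_z$ and $L_{zz}$ bound $\|\nabla\ell\|$ and $\|\nabla^2\ell\|$ on $z+\mathcal C_\varepsilon$. For all $\tau>0$ and $N\ge1$,*
$$\mathbb E\sum_{i\ne j}\pi_{ij}\|b(u_i)-b(u_j)\|^2\le2\big(\Delta_z\bar g+mL_{zz}\big),\tag{1}$$
$$\mathbb E\sum_{i\ne j}\pi_{ij}W(u_i,u_j)\le12\varepsilon\big(mL_z+4m\varepsilon L_{zz}+2\varepsilon\Delta_z\bar g\big).\tag{2}$$

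**Theorem 3.2.** *Assume (H.1)–(H.2).*

*(i) Under (H.3), there is $r\in(0,1]$ such that, for all $\tau>0$ and $N\ge1$,*
$$\sup_{\theta\in\Xi_r}\|\nabla^2\bar G_{\tau,N}(\theta)\|\le C\Big(1+\frac{e^{-cN}}\tau\Big).$$
*The functions $G$ and $G_\tau$, $\tau>0$, are differentiable on $\Xi_r$, and their gradients have a common Lipschitz constant.*

*(ii) Fix $\theta$, and suppose that every block of $\nabla\ell$ has norm at least $\sigma>0$ on $\mathcal Z+\mathcal C_\varepsilon$. Let $L_z,L_{zz},L_{\theta z},L_{\theta\theta}$ bound the corresponding derivatives of $\mathcal L$ there. Then, for all $\tau>0$ and $N\geq1$,*
$$\|\nabla^2\bar G_{\tau,N}(\theta)\|\le L_{\theta\theta}+\frac{6\varepsilon L_{\theta z}^2}{\sigma^2}\Big(mL_z+4m\varepsilon L_{zz}+2\varepsilon L_z\mathrm{TV}(\rho_0)\Big).$$

Both results are proved in Appendix A.3. Neither requires $\varepsilon$ to be small. The bound in (ii) is linear in $m$ and has no explicit dependence on $p$.

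## 4 Consistency of the gradient estimate

From now on $\tau\in(0,1/e]$, $N\ge3$, and
$$\omega=\tau\log(1/\tau)+\Big(\frac{\log N}N\Big)^{1/\kappa}.$$
The error on the values is $O(\omega)$ (Lemma A.2).

**Theorem 4.1.** *Assume (H.1)–(H.3).*

*(i) For every $\theta\in\Xi$, the maximizer $u^\star(z)$ is unique for almost every $z\in\mathcal Z$, and*
$$\mathbb E_{z\sim\rho_0}\mathbb E\|U-u^\star(z)\|^2\le C\omega .$$

*(ii) If (H.4) also holds, then*
$$\sup_\Xi\|\nabla\bar G_{\tau,N}-\nabla G\|\le C\omega,\qquad\sup_\Xi\|\nabla G_\tau-\nabla G\|\le C\tau\log(1/\tau).$$

*(iii) For $\mathcal L(\theta,z)=\langle\theta,z\rangle$ and $\Xi=\{\theta\}$, with no block of $\theta$ equal to zero,*
$$\|\nabla\bar G_{\tau,N}(\theta)-\nabla G(\theta)\|\ge c\,\big(\tau+N^{-1/\kappa}\big).$$

Appendix A.4 contains the proof.

**Remark 4.2.** Part (i) alone gives a gradient error $O(\sqrt\omega)$. Part (ii) comes from a cancellation. The rotational symmetries of $\nu$ show that, to first order, $\mathbb EU-u^\star$ is a linear image of $\nabla_z(\bar g-g)$. The map $u^\star$ may jump, but it has bounded variation. We can therefore integrate by parts in $z$, and only $\bar g-g$ remains.

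## 5 Consequences for robust training

### 5.1 Without smoothing

Let $z_1,\dots,z_M$ be independent samples from $\rho_0$, and let $\hat G=\frac1M\sum_ig(\cdot,z_i)$. Take $r$ from Theorem 3.2. Let $\Lambda>0$ be a Lipschitz constant of $\nabla G$ on $\Xi_r$ that also bounds $\|\nabla_\theta\mathcal L\|$ and $\|\nabla^2_\theta\mathcal L\|$ on $\Xi_r\times(\mathcal Z+\mathcal C_\varepsilon)$. For $\alpha\in(0,1)$, put
$$\eta=\frac{p\log\big(M(3+\operatorname{diam}(\Xi)/r)\big)+\log(1/\alpha)}M .$$

**Theorem 5.1.** *Assume (H.1)–(H.3) and $\eta\le r$. There is an absolute constant $C_0$ such that, with probability at least $1-\alpha$,*
$$\|d-d'\|\le C_0\Lambda\big(\|\theta-\theta'\|+\eta\big)$$
*for all $\theta,\theta'\in\Xi$, $d\in\partial^C\hat G(\theta)$ and $d'\in\partial^C\hat G(\theta')$.*

### 5.2 With smoothing

Algorithm 2 of [1] draws the perturbations once and minimizes $\hat G_{\tau,N}=\frac1M\sum_ig_{\tau,N}(\cdot,z_i)$.

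**Theorem 5.2.** *Under the assumptions of Theorem 5.1, with probability at least $1-\alpha-1/N$,*
$$\|\nabla\hat G_{\tau,N}(\theta)-d\|\le C(\sqrt\omega+\eta)\qquad\text{for all }\theta\in\Xi,\ d\in\partial^C\hat G(\theta).$$

In particular, at a critical point of $\hat G_{\tau,N}$ in $\Xi$, every subgradient of $\hat G$ is $O(\sqrt\omega+\eta)$.

Fresh perturbations do better. Start from $\theta_0\in\Xi$ and iterate
$$\theta_{k+1}=\mathrm P_\Xi\big(\theta_k-d_k/(2\Lambda)\big),$$
where $\mathrm P_\Xi$ is the projection. Here $d_k$ is the average of $\nabla_\theta g_{\tau,N}(\theta_k,z)$ over $J$ fresh points $z\sim\rho_0$, each with its own $N$ perturbations. Let $N_\Xi$ be the normal cone.

**Corollary 5.3.** *Under (H.1)–(H.4), with expectation over the whole run,*
$$\frac1n\sum_{k=1}^n\mathbb E\operatorname{dist}\big(0,\nabla G(\theta_k)+N_\Xi(\theta_k)\big)^2\le C\Big(\frac1n+\frac1J+\omega^2\Big).$$

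Up to logarithms, accuracy $\zeta$ on the true gradient is thus reached with $\tau\approx\zeta$ and $N\approx\zeta^{-\kappa}$. The step size does not depend on $\tau$. Appendix A.5 proves the three results of this section.

## 6 Examples

**Every data point has a kink.** Take the Euclidean unit disk and $\mathcal L=\theta z_1+z_1^2+z_2$. At $\theta=-2z_1$ the maximizers are $(\pm\sqrt3/2,1/2)$, and $\partial_\theta g$ jumps by $\sqrt3$. Since $\partial_{z_2}\mathcal L=1$, every $\theta$ is regular, so $G'$ is locally Lipschitz under (H.2). If instead $\rho_0$ is carried by the line $z_1=0$, then $G$ has a kink. The density assumption cannot simply be dropped.

**Neither part of regularity can be dropped.** Take $m=1$, $\varepsilon=2$ and $\mathcal Z=[-1/2,1/2]$, and consider $\theta$ near $0$.

- For $\mathcal L=\theta z-(z^2-1)^2$, only (a) fails at $0$, and $G=|\theta|+O(\theta^2)$.
- For $\mathcal L=\theta z-z^4/4$, only (b) fails at $0$, and $G=\frac34|\theta|^{4/3}$.

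**Linear losses.** For $\mathcal L=\langle\theta,z\rangle$ we have $G=\langle\theta,\mathbb E_{\rho_0} z\rangle+\varepsilon\sum_B\|\theta_B\|$. The regular parameters are exactly the points of differentiability of $G$.

Now take the Euclidean ball, $m\ge2$ and $\theta\ne0$, fix the perturbations, and let $\tau\to0$. The gradient error becomes the distance from the best sample to $u^\star$. The depth $t$ of that sample below $u^\star$ is of order $N^{-1/\kappa}$. Given $t$, the sample is uniform on an $(m-1)$-ball of radius $\sqrt{2\varepsilon t-t^2}$. The error is therefore of order $N^{-1/(2\kappa)}$, so the exponent of $N$ in Theorem 5.2 is optimal in this case.

## 7 Conclusion

At regular parameters, averaging over data with a bounded density removes the kinks of the PRO objective. Entropic smoothing then has bounded curvature, and its mean gradient is as accurate as its values. The cost of sampling remains exponential in $m$, and Theorem 4.1(iii) shows that this is inherent in the uniform-sample estimator. We have not determined whether the logarithms in $\omega$ are necessary, and our results do not cover data on lower-dimensional manifolds.

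## A Proofs

We take $\theta\in\Xi_1$ and $z\in\mathcal Z_1$. Fix a closed ball containing $\Xi_1\times(\mathcal Z_1+\mathcal C_\varepsilon)$. Let $K\ge1$ bound the derivatives of $\mathcal L$ on it up to order two, or up to order three under (H.4). Derivatives of $g$, $\bar g$ and $g_{\tau,N}$ without a subscript are taken in $z$. The first two lemmas do not use regularity.

### A.1 Three lemmas

Define a vector field $Y$ and a function $T$ on $\mathcal C_\varepsilon$ by
$$Y_B(u)=\varepsilon b_B(u)-\|b_B(u)\|\,u_B,\qquad T(u)=\langle b(u),Y(u)\rangle .$$

**Lemma A.1.** *For $u,u'\in\mathcal C_\varepsilon$,*
$$\|Y(u)\|^2\le2\varepsilon T(u)\le Cf(u),\tag{3}$$
$$W(u,u')\le6\varepsilon\big(T(u)+T(u')\big)+12\varepsilon^2\|b(u)-b(u')\|^2.\tag{4}$$
*In particular, every maximizer satisfies*
$$\varepsilon b_B(u)=\|b_B(u)\|\,u_B\qquad\text{for all }B.\tag{5}$$

*Proof.* Since $\|u_B\|\le\varepsilon$,
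$$\|Y_B\|^2\le2\varepsilon^2\|b_B\|^2-2\varepsilon\|b_B\|\langle b_B,u_B\rangle=2\varepsilon\langle b_B,Y_B\rangle .$$
Let $t=1/(K(1+2\varepsilon))$. Each block $(1-t\|b_B\|)u_B+t\varepsilon b_B$ of $u+tY$ has norm at most $\varepsilon$. Hence
$$f(u)\ge\ell(z+u+tY)-\ell(z+u)\ge tT-\tfrac K2t^2\|Y\|^2\ge tT/2 .$$
This proves (3) and (5). With primes denoting values at $u'$,
$$\|b_B\|(u_B-u'_B)=Y'_B-Y_B+\varepsilon(b_B-b'_B)-(\|b_B\|-\|b'_B\|)u'_B .$$
The right side has norm at most $\|Y_B\|+\|Y'_B\|+2\varepsilon\|b_B-b'_B\|$. Squaring and summing over $B$ gives (4). □

Let $\psi=g-g_{\tau,N}$, so that $0\le\psi\le\max f\le C$. Let $\Psi$ be the supremum of $\psi$ over $\Xi_1\times\mathcal Z_1$.

**Lemma A.2.** *For $t\in(0,1]$, $\tau>0$ and $N\ge1$,*
$$\mathbb P\big(f(U)>2t\big)\le e^{-cNt^\kappa}+Ct^{-\kappa}e^{-t/\tau}.\tag{6}$$
*For $\tau\le1/e$ and $N\ge3$,*
$$\mathbb Ef(U)\le C\omega,\qquad\mathbb P(\Psi>C\omega)\le1/N,\qquad\mathbb E\Psi\le C\omega.\tag{7}$$

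*Proof.* Let $u^\star$ be a maximizer and $a=b(u^\star)$. Then
$$f(u)\le\langle a,u^\star-u\rangle+\tfrac K2\|u-u^\star\|^2 .$$
If $\|u^\star_B\|=\varepsilon$, restrict $u_B$ to the cap of height $t$ at $u^\star_B$. On this cap $\|u_B-u^\star_B\|^2\le2\varepsilon t$ and, by (5), $\langle a_B,u^\star_B-u_B\rangle\le Kt$. Otherwise $a_B=0$, and we restrict $u_B$ to lie within $\sqrt t$ of $u^\star_B$. Each restriction keeps a fraction at least $ct^{(|B|+1)/2}$ of the block, and together they give $f\le Ct$. After rescaling $t$,
$$V(t):=\nu(f\le t)\ge ct^\kappa\qquad(0<t\le1).$$

By Chernoff's bound, outside an event of probability $e^{-NV(t)/8}$, at least $NV(t)/2$ samples satisfy $f\le t$. In that case $\frac1N\sum_je^{-f(u_j)/\tau}\ge\frac12V(t)e^{-t/\tau}$, and so
$$\sum_{f(u_j)>2t}w_j\le\frac{2e^{-t/\tau}}{V(t)},\qquad\psi\le t+\tau\log\frac2{V(t)}.\tag{8}$$
The first bound gives (6).

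Now take $t=\lambda\omega$, with $\lambda\ge\kappa+1$ a large constant. If $t>1$, then (7) follows from boundedness. Otherwise
$$Nt^\kappa\ge\lambda\log N,\qquad t\ge\tau,\qquad e^{-t/\tau}\le\tau^\lambda .$$
Since $1/N\le\omega$, (6) gives $\mathbb Ef(U)\le C\omega$. By (8), at each $(\theta,z)$ we have $\psi\le C\omega$ outside an event of probability $N^{-c\lambda}$. The function $\psi$ is $2K$-Lipschitz in $(\theta,z)$. A union bound over a $1/N$-net, whose size is at most $N^C$ with $C$ independent of $\lambda$, gives the second claim of (7). The third follows from the second. □

**Lemma A.3.** *Under (H.3), there are $r,\delta\in(0,1]$ such that, for $\theta\in\Xi_r$ and $z\in\mathcal Z_r$,*
$$\|u-u'\|^2\le C\big(\|b(u)-b(u')\|^2+W(u,u')\big)\qquad\text{if }f(u),f(u')\le\delta.\tag{9}$$
*Moreover, for every maximizer $u^\star$ and every $u\in\mathcal C_\varepsilon$,*
$$\|u-u^\star\|^2\le C\big(\|b(u)-b(u^\star)\|^2+f(u)\big).\tag{10}$$

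*Proof.* Suppose that (9) fails with $r=\delta=1/n$ and $C=n$, at points $(\theta_n,z_n,u_n,u'_n)$. Then $u_n\ne u'_n$. Along a subsequence, these points converge to $(\theta,z,u,u')$ with $\theta\in\Xi$ and $z\in\mathcal Z$, and $(u_n-u'_n)/\|u_n-u'_n\|$ converges to a unit vector $\xi$.

The limits $u,u'$ are maximizers with the same gradient, so $u=u'$ by (a). Divide the failed inequality by $\|u_n-u'_n\|^2$ and pass to the limit. This gives $\langle\xi,P\xi\rangle=0$. As $P$ is positive semidefinite, this contradicts (b).

If $f(u)\le\delta$, then (10) follows from (9), (4) and (3). Otherwise it follows from the boundedness of $\mathcal C_\varepsilon$. □

We fix a smooth function $\chi:\mathbb R^m\to[0,1]$, compactly supported in $\mathcal Z_r$ and equal to $1$ on $\mathcal Z_{r/2}$.

### A.2 Proof of Proposition 2.2

Let $\theta$ be regular, and apply Lemma A.3 with $\Xi=\{\theta\}$. By (10), condition (a) holds near $\theta$. Limits of maximizers are maximizers and $P$ is continuous, so (b) also holds near $\theta$, by compactness.

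(i) By (5), a maximizer is determined by its gradient, and $P$ is positive definite.

(ii) Let $I$ be a nonempty union of blocks and $I^c$ its complement. On $\{y_I\ne y'_I\}$, define
$$F_q(y_I,y'_I,y_{I^c})=\ell(y_I,y_{I^c})-\ell(y'_I,y_{I^c})+\langle q_I,y_I-y'_I\rangle .$$
Its derivative in $q$ never vanishes. By parametric transversality [15], $0$ is a regular value of $F_q$ for almost every $q$. By Sard's theorem, $-q_I$ is a regular value of $\nabla_I\ell$ for almost every $q$. Choose $q$ with both properties for all $I$.

At a maximizer of the tilted loss, let $I$ be the union of the blocks where its gradient vanishes. If $I$ is empty, argue as in (i). Otherwise, the Hessian is injective on $\mathbb R^I$ by the second property, which gives (b). A different maximizer with the same gradient would have the same $I^c$-coordinates, by (5). The pair would give a critical zero of $F_q$, which is excluded. This proves (a). □

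### A.3 Proofs of Proposition 3.1 and Theorem 3.2

Write $b_i=b(u_i)$ and $h_i=\nabla_\theta\mathcal L(\theta,z+u_i)$, and let $\bar u(z)=\mathbb EU$. We have $\nabla_zw_i=\sum_{j\ne i}\pi_{ij}(b_i-b_j)$, and similarly in $\theta$. By the symmetry of $\pi_{ij}$,
$$\nabla\bar g=\mathbb E\,b(U),\qquad\Delta\bar g=\mathbb E\,\Delta\ell(z+U)+\tfrac12\mathbb E\sum_{i\ne j}\pi_{ij}\|b_i-b_j\|^2,\tag{11}$$
$$D_z\bar u=\tfrac12\mathbb E\sum_{i\ne j}\pi_{ij}(u_i-u_j)(b_i-b_j)^\top,\tag{12}$$
$$\nabla^2_\theta\bar g=\mathbb E\,\nabla^2_\theta\mathcal L(\theta,z+U)+\tfrac12\mathbb E\sum_{i\ne j}\pi_{ij}(h_i-h_j)(h_i-h_j)^\top.\tag{13}$$

*Proof of Proposition 3.1.* Inequality (1) follows from (11).

For (2), note that $Y$ is Lipschitz, and that $\langle Y_B,u_B\rangle\le0$ when $\|u_B\|=\varepsilon$. So $Y$ has nonpositive outward component on the boundary of $\mathcal C_\varepsilon$. Almost everywhere,
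$$-\operatorname{div}Y=-\varepsilon\Delta\ell+\sum_B\Big(|B|\,\|b_B\|+\big\langle\nabla_{u_B}\|b_B\|,u_B\big\rangle\Big)\le m(L_z+2\varepsilon L_{zz}).$$
Fix all the samples except $u_i$. Then
$$\nabla_{u_i}w_i=\tau^{-1}w_i(1-w_i)\,b_i=\sum_{j\ne i}\pi_{ij}\,b_i .$$
The divergence theorem, applied to $w_iY(u_i)$ on $\mathcal C_\varepsilon$, gives
$$\int\Big(\sum_{j\ne i}\pi_{ij}T(u_i)+w_i\operatorname{div}Y(u_i)\Big)\mathrm d\nu(u_i)\le0 .$$
Average over the other samples and sum over $i$. Since $\sum_iw_i=1$,
$$\mathbb E\sum_{i\ne j}\pi_{ij}T(u_i)\le m(L_z+2\varepsilon L_{zz}).$$
Combining this with (4) and (1) yields (2). □

*Proof of Theorem 3.2.* Put $Q(z)=\mathbb E\sum_{i\ne j}\pi_{ij}\|u_i-u_j\|^2$.

(i) Use (9) for the pairs with $f(u_i),f(u_j)\le\delta$. The other pairs contribute at most $C\tau^{-1}\mathbb P(f(U)>\delta)$ to $Q$. By Proposition 3.1 and (6) with $t=\delta/2$, there is a constant $C_1>0$ such that
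$$Q\le C_1\Delta\bar g+C\big(1+e^{-cN}/\tau\big)\qquad\text{on }\Xi_r\times\mathcal Z_r .$$
Since $\int\chi\Delta\bar g=-\int\langle\nabla\chi,\nabla\bar g\rangle\le K\int\|\nabla\chi\|$, we obtain
$$\int\chi\,Q\,\mathrm dz\le C\big(1+e^{-cN}/\tau\big).\tag{14}$$
Now $Q\ge0$ and $\rho_0\le C\chi$, while $\|\nabla_\theta^2\bar g\|\le K+K^2Q/2$ by (13). This proves the Hessian bound.

Pointwise, $\bar G_{\tau,N}\to G_\tau$ by the law of large numbers, and $\bar G_{1/N,N}\to G$ by (7). Along both sequences the Hessians are eventually bounded by the same constant $C$. Therefore $\frac C2\|\cdot\|^2\pm G$ and $\frac C2\|\cdot\|^2\pm G_\tau$ are convex on the open convex set $\Xi_r$. Equivalently, $G$ and $G_\tau$ have $C$-Lipschitz gradients there.

(ii) For $z\in\mathcal Z$ we have $W(u,u')\ge\sigma^2\|u-u'\|^2$, so (2) bounds $\sigma^2Q$. Integrate against $\rho_0$, using $\int\Delta\bar g\,\mathrm d\rho_0\le L_z\mathrm{TV}(\rho_0)$. The claim follows because $\|\nabla^2_\theta\bar g\|\le L_{\theta\theta}+L_{\theta z}^2Q/2$, by (13). □

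### A.4 Proof of Theorem 4.1

Fix $\theta\in\Xi$.

**(i)** The Lipschitz function $g(\theta,\cdot)$ is differentiable at almost every $z\in\mathcal Z_r$. If $u$ is a maximizer at such a point, then $g(\theta,\cdot)-\ell(\cdot+u)$ is minimal at $z$, so $b(u)=\nabla g$. By (10), the maximizer $u^\star$ is unique. Write $a=b(u^\star)=\nabla g$.

Given the samples, $b(U)$ has mean $\nabla g_{\tau,N}$ and total variance $\frac\tau2\sum_{i\ne j}\pi_{ij}\|b_i-b_j\|^2$. Hence, by (1),
$$\mathbb E\|b(U)-a\|^2\le\tau(\Delta\bar g+mK)+\mathbb E\|\nabla\psi\|^2.\tag{15}$$
The first term integrates against $\chi$ to at most $C\tau$.

For the second term, fix the samples. Both $g$ and $g_{\tau,N}$ are $K$-Lipschitz in $z$, and both become convex after adding $\frac K2\|z\|^2$. If $\varphi$ is either function, then $\Delta\varphi$ is a measure with $|\Delta\varphi|\le\Delta\varphi+2mK\,\mathrm dz$. Integration by parts gives $\int\chi\,\mathrm d|\Delta\varphi|\le C$. Therefore
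$$\int\chi\|\nabla\psi\|^2=-\int\chi\psi\,\mathrm d(\Delta\psi)-\int\psi\langle\nabla\chi,\nabla\psi\rangle\le C\Psi .$$
Put $R(z)=\mathbb Ef(U)+\mathbb E\|U-u^\star\|^2$. Combining the last bound with (15), (10) and (7) gives
$$\int R\,\mathrm d\rho_0\le C\omega,\tag{16}$$
which proves (i).

**(ii)** *Step 1: $u^\star$ has bounded variation.* In this step only, take $\tau=1/N$ and let $N\to\infty$. Then $\mathbb Ef(U)\to0$, so $\bar u\to u^\star$ boundedly wherever the maximizer is unique. By (12) and (14),
$$\int\chi\|D_z\bar u\|\le\frac K2\int\chi Q\le C .$$
By lower semicontinuity, $u^\star$ has total variation at most $C$ on $\mathcal Z_{r/2}$.

*Step 2: the mean displacement.* At almost every $z\in\mathcal Z$, put
$$A=\nabla^2\ell(z+u^\star),\qquad v=\mathbb EU-u^\star,\qquad e=\mathbb E\,b(U)-a=\nabla(\bar g-g).$$
Taylor expansions of $b$ and $\ell$ at $u^\star$ give $Av=e+O(R)$ and $\langle a,v\rangle=O(R)$. By (5), each term $\langle a_B,v_B\rangle$ is nonpositive. Hence
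$$\langle a_B,v_B\rangle=O(R)\qquad\text{for every }B.\tag{17}$$

Let $S$ be a skew-symmetric matrix acting only on block $B$. Replacing every $u_j$ by $\exp(tS)u_j$ preserves the law of the samples, so it leaves $\bar g$ unchanged. Differentiating at $t=0$ gives $\mathbb E\langle b(U),SU\rangle=0$. Thus the matrix
$$\mathbb E\big[b_B(U)U_B^\top\big]=a_B(u^\star_B)^\top+a_Bv_B^\top+e_B(u_B^\star)^\top+O(R)$$
is symmetric. The first term on the right is symmetric by (5). It follows that
$$a_Bv_B^\top-v_Ba_B^\top+e_B(u^\star_B)^\top-u^\star_Be_B^\top=O(R).$$
Apply this matrix to $a_B$ and use (17):
$$\|a_B\|^2v_B=H_Be_B+O(R),\qquad H_B=\langle u^\star_B,a_B\rangle I_B-u^\star_Ba_B^\top .$$
Let $H=\operatorname{diag}(H_B)$. Adding $A^2v=Ae+O(R)$ gives $Pv=(A+H)e+O(R)$. By (b) and compactness, $P\succeq c_0I$ at all maximizers over $\Xi\times\mathcal Z$, for some $c_0>0$. Hence
$$v=P^{-1}(A+H)\,\nabla(\bar g-g)+O(R).\tag{18}$$

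*Step 3: integration by parts.* Let $\xi\in\mathbb R^p$ be a unit vector and $h=\langle\xi,\nabla_\theta\mathcal L(\theta,\cdot)\rangle$. Where the maximizer is unique, Danskin's theorem gives $\nabla_\theta g=\nabla_\theta\mathcal L(\theta,z+u^\star)$. By dominated convergence, a Taylor expansion of $h$, (18) and (16),
$$\begin{aligned}\langle\xi,\nabla\bar G_{\tau,N}-\nabla G\rangle&=\int\big(\mathbb E\,h(z+U)-h(z+u^\star)\big)\,\mathrm d\rho_0\\&=\int\langle\beta,\nabla(\bar g-g)\rangle\,\mathrm d\rho_0+O(\omega),\end{aligned}$$
where $\beta=(A+H)^\top P^{-1}\nabla h(z+u^\star)$.

This formula expresses $\beta$ as $\Phi(z,u^\star(z))$. By (H.4), $\Phi$ is bounded and Lipschitz on $\{(z,u)\in\mathcal Z\times\mathcal C_\varepsilon:P\succeq c_0I\}$, uniformly in $\theta$ and $\xi$. Extend it to a bounded Lipschitz map on $\mathbb R^{2m}$. By Step 1 and (H.4), the field $\rho_0\beta$ has total variation at most $C$. It is supported in $\mathcal Z$, so
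$$\Big|\int\langle\rho_0\beta,\nabla(\bar g-g)\rangle\,\mathrm dz\Big|\le C\sup_{\mathcal Z}|\bar g-g|\le C\,\mathbb E\Psi\le C\omega .$$
This proves the first bound. The second follows on letting $N\to\infty$, since $\nabla\bar G_{\tau,N}\to\nabla G_\tau$ by the law of large numbers and bounded convergence.

**(iii)** Here $f(u)=\langle\theta,u^\star-u\rangle$, so $\langle\theta,\nabla G-\nabla\bar G_{\tau,N}\rangle=\mathbb Ef(U)$. The set $\{f\le t\}$ lies between two products of caps with heights of order $t$. Thus $V(t)\asymp t^\kappa$ on $(0,1]$.

First, $\mathbb P(f(U)\le t)\le NV(t)$, which gives $\mathbb Ef(U)\ge cN^{-1/\kappa}$. Second, the density of $U$ with respect to $\nu$ is $\varphi(f(u))$, where
$$\varphi(t)=N\,\mathbb E\,\frac{\exp(-t/\tau)}{\exp(-t/\tau)+\sum_{j\ge2}\exp(-f(u_j)/\tau)} .$$
We have $\exp(-t/\tau)\varphi(0)\le\varphi(t)\le\varphi(0)$. The lower bound gives $\varphi(0)\le3/V(\tau)$. The upper bound then gives $\mathbb P(f(U)\le t)\le3V(t)/V(\tau)$, which is at most $1/2$ for $t=c\tau$. Hence $\mathbb Ef(U)\ge c\tau$ as well. □

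### A.5 Proofs of the results of Section 5

*Proof of Theorem 5.1.* The absolute constant $C_0$ may change from line to line. For $\theta\in\Xi$ and $\|v\|\le r/2$, set
$$S(\theta,v,z)=g(\theta+v,z)+g(\theta-v,z)-2g(\theta,z)+\Lambda\|v\|^2 .$$
This is a second difference of the convex function $g(\cdot,z)+\frac\Lambda2\|\cdot\|^2$. It satisfies $0\le S\le3\Lambda\|v\|$ and $\mathbb E_{z\sim\rho_0}S\le2\Lambda\|v\|^2$. Let $\hat S$ be its average over the dataset.

A random variable $X\in[0,1]$ satisfies $\mathbb E\exp X\le\exp(2\mathbb EX)$. By Markov's inequality, for fixed $(\theta,v)$,
$$\hat S(\theta,v)\le4\Lambda\|v\|^2+3\Lambda\|v\|\,x/M$$
with probability at least $1-\exp(-x)$. Apply this on $r/M^2$-nets of $\Xi$ and of the ball of radius $r/2$. With $x=C_0M\eta$, the union bound has total probability at most $\alpha$.

The function $S$ is $4\Lambda$-Lipschitz in each of $\theta$ and $v$. When $\|v\|\ge r/(2M)$, passing to the nets therefore costs at most $16\Lambda\|v\|/M$, and at most triples $\|v\|$. Since $\eta\ge1/M$,
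$$\hat S(\theta,v)\le C_0\Lambda\|v\|\big(\|v\|+\eta\big).\tag{19}$$
By convexity, $\hat S(\theta,v)/\|v\|$ is nondecreasing along rays. So (19) extends to all $\|v\|\le r/2$.

Let $F=\hat G+\frac\Lambda2\|\cdot\|^2$. It is convex on $\Xi_r$, and $\partial F(\theta)=\partial^C\hat G(\theta)+\Lambda\theta$. For $s\in\partial F(\theta)$,
$$0\le F(\theta+v)-F(\theta)-\langle s,v\rangle\le\hat S(\theta,v).\tag{20}$$
Let $s'\in\partial F(\theta')$ and $\|\theta'-\theta\|\le\|v\|\le r/4$. By (20),
$$\langle s'-s,v\rangle\le F(\theta'+v)-F(\theta')-\langle s,v\rangle\le\hat S(\theta,\theta'-\theta+v).$$
Optimizing the direction of $v$ gives $\|s'-s\|\le C_0\Lambda(\|v\|+\eta)$. Letting $\|v\|$ decrease to $\|\theta'-\theta\|$ proves the claim for points at distance at most $r/4$. For other points, cut the segment between them into at most $1+4\|\theta'-\theta\|/r$ such pieces, and use $\eta\le r$. □

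*Proof of Theorem 5.2.* Work on the event where (19) holds and $\Psi\le C\omega$. The function $F_1=\hat G_{\tau,N}+\frac\Lambda2\|\cdot\|^2$ is convex on $\Xi_r$, and $F-\Psi\le F_1\le F$. For $s\in\partial F(\theta)$, (20) gives
$$\langle\nabla F_1(\theta)-s,v\rangle\le F(\theta+v)-F(\theta)+\Psi-\langle s,v\rangle\le\hat S(\theta,v)+\Psi .$$
Take $\|v\|=r\sqrt\omega/4\le r/2$, optimize the direction, and apply (19). □

*Proof of Corollary 5.3.* We use the standard descent argument for projected SGD; see [16]. Put $\epsilon_k=d_k-\nabla G(\theta_k)$ and $s_k=\theta_{k+1}-\theta_k$. By independence within the batch and Theorem 4.1(ii),
$$\mathbb E\|\epsilon_k\|^2\le C(1/J+\omega^2).$$
The projection satisfies $-2\Lambda s_k-d_k\in N_\Xi(\theta_{k+1})$. Hence $\langle d_k,s_k\rangle\le-2\Lambda\|s_k\|^2$, and
$$\operatorname{dist}\big(0,\nabla G(\theta_{k+1})+N_\Xi(\theta_{k+1})\big)\le3\Lambda\|s_k\|+\|\epsilon_k\| .$$
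Since $\nabla G$ is $\Lambda$-Lipschitz,
$$G(\theta_{k+1})-G(\theta_k)\le-\tfrac32\Lambda\|s_k\|^2+\|\epsilon_k\|\,\|s_k\|\le-\Lambda\|s_k\|^2+\frac{\|\epsilon_k\|^2}{2\Lambda}.$$
Sum over $k<n$, use the boundedness of $G$ on $\Xi$, and substitute in the distance bound. □
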